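# ONLINE SEMI-INFINITE LINEAR PROGRAMMING FROM $q$ MEASUREMENTS PER REQUEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online packing with a large or infinite family of constraints, when only $q$ linear measurements of each of the $T$ requests are observed. The data are bounded and the budgets grow linearly in $T$. Recent algorithms measure against a fixed nonnegative basis and control only $q$ averaged constraints. We show that if the basis is renewed in each period, any $q\ge2$ suffices to satisfy every original constraint with high probability, under i.i.d. or random-order arrivals. The regret is $\widetilde O(\sqrt T+T\kappa_{qT})$, where $\kappa_n$ is the error of the best linear kernel approximation of the request class. The size of a discretization of the constraints enters only through a logarithm. For Lipschitz requests on a square, two basis functions give regret $\widetilde O(\sqrt T)$, while a fixed basis needs $\widetilde\Omega(T)$ functions.

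For the larger of regret and violation, our bound is optimal within a factor $O(\log NT)$ on every finite-dimensional class defined by $N$ centered slabs or ellipsoids. This holds even against signed, adaptive measurements, and a convex program finds a near-optimal basis distribution. When the defining inequalities are local, we also characterize the cost of using point evaluations only. For Lipschitz requests on any compact metric space the rates are explicit, and the point-evaluation algorithm takes $\widetilde O(q)$ operations per request after preprocessing. With one measurement per request, regret or violation is $\widetilde\Omega(T^{2/3})$ already for two constraints.

## 1 INTRODUCTION

In an online semi-infinite linear program, each request brings a reward $r_t$ and a consumption function $a_t$ on an index set $\mathcal S$. The accepted requests must stay within budget at every index. The indices may be locations, times or uncertain scenarios, and there are often too many to read all of $a_t$.

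Anonymous (2027) and Zong & Jiang (2026) replace $a_t$ by its integrals against $q$ fixed nonnegative basis functions. The resulting regret is $O(q\sqrt T)$, but only the $q$ averaged constraints are controlled. The bound on the true violation has an extra term $2T\epsilon_{\rm test}$, where $\epsilon_{\rm test}$ is the approximation error of the basis. Anonymous (2027) leaves exact feasibility and the dependence on the basis as open issues.

The difficulty is that an overload can lie in the null space of the measurements. For a fixed basis, a term linear in $T$ is therefore unavoidable (Proposition 1). We ask what the best use of $q$ measurements per request can achieve.

Our algorithm uses the basis for two separate tasks. One function is the current dual price, which is enough to decide on the request. The other functions are random and monitor the accumulated load. Their errors average out over time, so monitoring draws on all $qT$ measurements.

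**Table 1:** Optimal value of the larger of regret and exact violation, up to logarithms (Theorem 5). The second column assumes $2q<m$, and the third assumes $\alpha\le1$. The last column gives the order of $q$ needed for $\widetilde O(\sqrt T)$ when $\alpha=1$ and $D=2$.

| Access to each request | $m$ arbitrary constraints | $\alpha$-Hölder on $[0,1]^D$ | $q$ needed |
|---|---|---|---|
| Fixed basis, as in prior work | $T$ | $\sqrt T+Tq^{-\alpha/D}$ | $T$ |
| Point evaluations, $q\ge C\log T$ | $\min\{T,\sqrt{T(T+m)/q}\}$ | $\sqrt T+T(qT)^{-\alpha/D}+Tq^{-1/2-\alpha/D}$ | $\sqrt T$ |
| Renewed basis, $q\ge2$ | $\min\{T,\sqrt{mT/q}\}$ | $\sqrt T+T(qT)^{-\alpha/D}$ | $2$ |

**Contributions.** First, we define the kernel width $\kappa_n$ of a request class. For every bounded class on a finite or discretized index set, we obtain exact feasibility with high probability and regret $\widetilde O(\sqrt T+T\kappa_{qT})$ from $q\ge2$ nonnegative basis functions (Theorem 1).

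Second, we prove a matching lower bound for every intersection of centered slabs or ellipsoids (Theorem 2). For these classes, choosing the basis is a convex program. Signed measurements, adaptivity and nonlinear decoding together gain at most a logarithmic factor. The condition $q\ge2$ cannot be dropped (Theorem 3).

Third, for locally defined classes of this kind, restricting to point evaluations adds one term: $T$ times the randomized quadrature error of the class (Theorem 4).

Fourth, we compute the rates for Lipschitz requests on any compact metric space. For these requests we give an implementation whose time per request is nearly linear in $q$ (Theorem 5).

**Relation to prior work.** When all $m$ coefficients of each request are read, regret $\widetilde O(\sqrt T)$ with logarithmic dependence on $m$ is known (Kesselheim et al., 2014; Agrawal & Devanur, 2015; Gupta & Molinaro, 2016). We use the primal–dual scheme of the last two papers, with tools from randomized approximation and minimax estimation. Appendix A credits the ingredients.

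## 2 PROBLEM FORMULATION

The hindsight problem is
$$
\mathrm{OPT}=\max\Big\{\sum_{t=1}^T r_tx_t:\ x\in[0,1]^T,\ \ \sum_{t=1}^T a_t(s)x_t\le Td(s)\ \ \forall s\in\mathcal S\Big\}.\tag{1}
$$
A policy fixes $x_t\in[0,1]$ before the next arrival. It knows $T$, the budget $d$, and a class $\mathcal A$ containing all the $a_t$.

**Assumption 1 (Bounded data).** We have $r_t\in[0,1]$, $\mathcal A\subseteq[0,1]^{\mathcal S}$, and $\underline d\le d(s)\le1$ for a fixed $\underline d\in(0,1/8]$.

This assumption is in force throughout.

**Definition 1 (Input models).** In the *stochastic model*, requests are i.i.d. from an unknown law. In the *random permutation model*, an unknown list of $T$ requests arrives in uniformly random order.

A stochastic input is a mixture of random permutation inputs. We prove upper bounds for random permutations and lower bounds for stochastic inputs, so all results hold in both models.

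**Definition 2 (Access models).** A *$q$-measurement policy* observes $r_t$ and $q$ linear functionals $\langle\phi,a_t\rangle$ in period $t$. It may choose them one at a time, using everything seen so far. It receives no other information about $a_t$ or the remaining budget. We distinguish three special cases.

1. **Fixed basis:** the functionals are deterministic and are the same in all periods.
2. **Renewed basis:** the functionals are nonnegative measures on $\mathcal S$, chosen before each arrival.
3. **Point evaluations:** each functional is a value $a_t(s)$.

The exact violation of $x$ is
$$
V(x)=\sup_{s\in\mathcal S}\Big(\sum_t a_t(s)x_t-Td(s)\Big)^+ .
$$
We evaluate a policy $\pi$ by
$$
\mathrm{Loss}_T(\pi)=\sup\ \max\Big\{\mathbb E\Big[\mathrm{OPT}-\sum_t r_tx_t\Big],\ \mathbb EV(x)\Big\},
$$
where the supremum is over budgets and inputs. The letters $c,C$ denote positive absolute constants. Lower bounds are stated for $T$ above an absolute constant.

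## 3 THE KERNEL WIDTH OF A REQUEST CLASS

### 3.1 Reduction to finitely many constraints

**Lemma 1 (Scaling and discretization).**

(a) *If $W\ge V(x)$, then $x/(1+W/(T\underline d))$ is feasible and loses at most $W/\underline d$ of the reward of $x$. In particular, $\sum_t r_tx_t\le\mathrm{OPT}+V(x)/\underline d$.*

(b) *Let $s\mapsto s'$ map $\mathcal S$ onto a finite subset $\mathcal S'$, with $|a(s)-a(s')|\le\epsilon$ for all $a\in\mathcal A$. Give $s'$ the budget $\min\{1,\epsilon+\inf_{s\mapsto s'}d(s)\}$. Then the program on $\mathcal S'$ is a relaxation of (1), and its feasible points satisfy $V(x)\le2\epsilon T$.*

Thus a feasible solution on $\mathcal S'$ becomes feasible on $\mathcal S$ at a cost of $2\epsilon T/\underline d$. For Hölder requests on a cube, $\epsilon=1/T$ needs only polynomially many points. Until Section 7 we take $|\mathcal S|=m<\infty$, and we write $\mathcal K=\mathcal A-\frac12$.

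### 3.2 Designs

**Definition 3 (Kernel width).** A *design* is a map $\psi$ from $\mathcal S$ to the unit ball of a Euclidean space, together with a linear map $R$ from $\mathbb R^{\mathcal S}$ to that space. It has *bias* $b$ and *radius* $\rho$ if
$$
|f(s)-\langle\psi(s),Rf\rangle|\le b,\qquad\|Rf\|_2\le\rho\qquad(f\in\mathcal K,\ s\in\mathcal S).
$$
The *kernel width* $\kappa_n$ is the infimum of $b+\rho/\sqrt n$ over all designs.

A design approximates each $f$, linearly, by a function of norm at most $\rho$ for the kernel $\langle\psi(s),\psi(s')\rangle$. The dimension of the feature space is unrestricted.

Our lower bounds use the following structure. Theorem 1 does not need it.

**Assumption 2 (Ellipsoidal description).** For a subspace $E\subseteq\mathbb R^{\mathcal S}$ and matrices $B_1,\dots,B_N$,
$$
\mathcal K=\{f\in E:\ \|B_if\|_2\le1,\ i=1,\dots,N\},
$$
and the list includes the $m$ inequalities $|f(s)|\le\frac12$.

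This allows Lipschitz conditions in any metric, bounds on higher or mixed differences, polynomials of bounded degree, kernel-norm bounds, and intersections of these.

Under Assumption 2, let $\bar\kappa_n$ be the value of the convex program
$$
\begin{aligned}
\min_{b,\rho,\alpha,\beta,\ \nu\ge0}\quad& b+\rho/\sqrt n\\
\text{s.t.}\quad& f(s)=\sum_i\langle\alpha_{s,i}+\beta_{s,i},B_if\rangle\qquad(f\in E,\ s\in\mathcal S),\\
&\sum_i\|\alpha_{s,i}\|_2\le b,\qquad\sum_i\frac{\|\beta_{s,i}\|_2^2}{\nu_i}\le\rho\quad(s\in\mathcal S),\qquad\sum_i\nu_i=\rho .
\end{aligned}\tag{2}
$$
Here $0/0=0$, and the equalities need only be imposed on a basis of $E$. A feasible point gives the design
$$
\psi(s)=\big(\beta_{s,i}/\sqrt{\rho\nu_i}\big)_i,\qquad Rf=\big(\sqrt{\rho\nu_i}\,B_if\big)_i,
$$
which has bias $b$ and radius $\rho$. Hence $\kappa_n\le\bar\kappa_n$.

If (2) has no good solution, the class contains a random function that always has a high peak but is small, on average, in each defining inequality.

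**Lemma 2 (Hidden peaks).** *Under Assumption 2, there is a finitely supported random $\mu\in\mathcal K$ such that $\max_s\mu(s)\ge\bar\kappa_n/2$ always, and $\mathbb E\|B_i\mu\|_2^2\le1/n$ for every $i$.*

## 4 A PRIMAL–DUAL ALGORITHM WITH A RENEWED BASIS

All our upper bounds come from one algorithm. It accesses a request through the following interface.

**Definition 4 (Probe).** A *$(b,\sigma,\zeta)$-probe*, with $\sigma\ge1$, takes $y\in\mathbb R_+^{\mathcal S}$ of total mass at most one and measures $a\in\mathcal A$. It returns:

1. a price $\hat p\in[0,1]$ with $\mathbb E|\hat p-\langle y,a\rangle|\le\zeta$;
2. for each $x\in\{0,1\}$, finitely many random functions $\hat g_j$ such that, for all $s$,
$$
\Big|\sum_j\mathbb E\hat g_j(s)-\big(xa(s)-d(s)\big)\Big|\le b,\qquad\sum_j\mathbb E\hat g_j(s)^2\le\sigma^2 .
$$

The price and the individual pieces $\hat g_j$ use fresh, mutually independent random seeds.

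The pieces may have heavy tails. We therefore replace the exponential in the weight update by the positive function $\chi(z)=1+z+z^2/2$.

**Algorithm 1** Primal–dual allocation from probes

1. **Input:** budget $d$, a $(b,\sigma,\zeta)$-probe, failure probability $\delta$.
2. Set $\lambda=2/\underline d$, $\ \Lambda=\log(5mT/\delta)$, $\ \eta=\sqrt{2\Lambda/T}/\sigma$, and $\Delta=\lambda\big[(2b+\zeta)T+8\sigma\sqrt{\Lambda T}\big]$.
3. Initialize $w_1\equiv1$.
4. **For** $t=1,\dots,T$:
   - Let $Z_t=1+\sum_sw_t(s)$ and $y_t=w_t/Z_t$. Probe $a_t$ with $y_t$.
   - Set $x_t=\mathbf 1\{r_t>\lambda\hat p_t\}$ and execute $\tilde x_t=x_t/(1+\Delta/T)$.
   - With the pieces for $x_t$, update $w_{t+1}(s)=w_t(s)\prod_j\chi(\eta\hat g_{t,j}(s))$.

**Lemma 3.** *In either input model, with probability at least $1-\delta$, Algorithm 1 has $V(\tilde x)=0$ and $\sum_tr_t\tilde x_t\ge\mathrm{OPT}-2\Delta$.*

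Given a design and $q\ge2$, draw independent standard Gaussian vectors $\gamma_2,\dots,\gamma_q$ in each period. Use the basis
$$
\phi_1=y_t+\frac1{mT},\qquad\phi_i=\phi_1+\theta R^\top\gamma_i\quad(2\le i\le q),\qquad\theta=\frac1{mT\,(1+\max_i\|R^\top\gamma_i\|_\infty)} .\tag{3}
$$
All these functions are nonnegative. The first gives the price, and the differences $\phi_i-\phi_1$ give a random sketch of $Ra_t$.

**Theorem 1 (Exact feasibility from $q\ge2$ basis functions).** *Fix any class $\mathcal A$ and any design with bias $b$ and radius $\rho$. In either input model, with probability at least $1-\delta$, Algorithm 1 with the basis (3) violates no constraint and satisfies*
$$
\mathrm{OPT}-\sum_tr_t\tilde x_t\le\frac{C\sqrt{\log(5mT/\delta)}}{\underline d}\Big(\sqrt T+T\Big(b+\frac\rho{\sqrt{qT}}\Big)\Big).
$$

**Remark 1.** Suppose that $\mathcal K$ lies in the ball of radius $\rho$ of a reproducing kernel Hilbert space with $k(s,s)\le1$. Let $\psi$ consist of the rows of the matrix $k^{1/2}$, and let $R$ be its pseudoinverse. This design has zero bias, so two basis functions give regret $\widetilde O((1+\rho)\sqrt T)$. By Lemma 1, this covers Gaussian kernels and Sobolev balls $H^\alpha([0,1]^D)$ with $\alpha>D/2$.

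## 5 MATCHING LOWER BOUNDS

We first record why the basis has to change.

**Proposition 1.** *Suppose that $0,\pm f\in\mathcal K$ and that every functional of a fixed basis vanishes on $f$. Then each policy using that basis has $\mathrm{Loss}_T\ge T\|f\|_\infty/2$.*

The next result applies to all measurement policies, with no limit on computation or memory.

**Theorem 2 (Optimality of the kernel width).** *Under Assumption 2, every $q$-measurement policy satisfies*
$$
\mathrm{Loss}_T\ge c\Big(\sqrt T+\frac{T\bar\kappa_{qT}}{\sqrt{\log(NT)}}\Big).
$$
*Consequently, for $q\ge2$,*
$$
\frac{c}{\sqrt{\log(NT)}}\ \le\ \frac{\inf_\pi\mathrm{Loss}_T(\pi)}{\sqrt T+T\kappa_{qT}}\ \le\ \frac{C\sqrt{\log(mT)}}{\underline d},
$$
*and the design computed by (2) is optimal within a factor $C\log(NT)/\underline d$.*

The proof adds Gaussian noise whose covariance is $qT$ times the second moment of the peak in Lemma 2. After a logarithmic rescaling, the noise stays inside the class. Each measurement then carries $O(1/(qT))$ information about whether a peak is present.

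**Remark 2.** Some hypothesis on the class is necessary. The classes $\{0,1\}^m$ and $[0,1]^m$ have the same width, but the single measurement $\phi(s)=2^{-s}$ identifies any member of the first.

With one measurement, pricing and monitoring compete with each other.

**Theorem 3 (One measurement is not enough).** *Let $m=2$ and $\mathcal K=[-h,h]^2$, with $0<h\le\frac12$. Every one-measurement policy has*
$$
\mathrm{Loss}_T\ge ch\,T^{2/3}/\sqrt{\log T}.
$$

## 6 POINT EVALUATIONS

A policy limited to point values must also approximate the price integral. Define the *quadrature error*
$$
\iota_q=\sup_u\ \inf_v\ \sup_{f\in\mathcal K}\big(\mathbb E\langle u-v,f\rangle^2\big)^{1/2}.
$$
Here $u$ is a probability vector on $\mathcal S$, and $v$ is a finitely supported random vector with at most $q$ nonzero entries.

**Theorem 4 (Point evaluations).** *Suppose that Assumption 2 holds.*

(a) *If each $B_if$ depends on at most $\ell$ entries of $f$, there is a policy with $(\ell+1)q$ evaluations per request that, with probability at least $1-\delta$, violates no constraint and has regret at most*
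$$
\frac{C\sqrt{\log(5mT/\delta)}}{\underline d}\big(\sqrt T+T\bar\kappa_{qT}+T\iota_q\big).
$$

(b) *Every policy with $q$ evaluations per request has*
$$
\mathrm{Loss}_T\ge c\Big(\sqrt T+\frac{T(\bar\kappa_{qT}+\iota_q)}{\sqrt{\log(NT)}}\Big).
$$

The policy in (a) monitors the load by sampling the defining inequalities with the weights $\nu_i$ from (2).

## 7 LIPSCHITZ REQUESTS

Let $\mathcal S$ be a compact metric space of diameter at most one, and let $\mathcal A$ consist of all 1-Lipschitz functions into $[0,1]$. Let $e_k$ be the least radius at which $k$ closed balls centered in $\mathcal S$ cover $\mathcal S$. Put
$$
\Gamma=\max_{1\le k\le qT}\sqrt k\,e_k .
$$
In this section, tildes hide powers of $\log(qT)$ and the factor $1/\underline d$.

**Theorem 5 (Explicit rates).**

(a) *With a fixed basis of size $q$, the optimal loss is $\widetilde\Theta(\sqrt T+Te_q)$.*

(b) *With $q\ge2$ measurements, the optimal loss is $\widetilde\Theta(\sqrt T+\Gamma\sqrt{T/q})$, and a renewed basis attains it.*

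(c) *With $q$ point evaluations, the loss is $\widetilde\Omega(\sqrt T+\Gamma\sqrt{T/q}+Te_{2q}/\sqrt q)$. Conversely, $O(q\log(qT))$ evaluations give loss $\widetilde O(\sqrt T+\Gamma\sqrt{T/q}+Te_q/\sqrt q)$. After $\mathcal S$ and $d$ are preprocessed into a structure of size $O(qT)$, this policy uses $O(q\log^2(qT))$ arithmetic operations per request.*

*Each policy above satisfies all constraints on $\mathcal S$ with probability at least $1-1/T$.*

Table 1 follows from two cases. The discrete metric on $m$ points has $e_k=1$ for $k<m$. The metric $\|s-s'\|_\infty^\alpha$ on $[0,1]^D$ has $e_k\asymp k^{-\alpha/D}$.

## 8 CONCLUSION

Renewing the basis gives exact feasibility from as few as two nonnegative measurements per request. Under Assumption 2, the kernel width determines the cost up to a logarithm.

There are limits to these results. Feasibility holds with high probability rather than surely. The general algorithm stores one weight per discretized constraint, and we prove running time $\widetilde O(q)$ only for Theorem 5(c). The optimal rate for $q=1$, and a characterization for general convex classes, remain open.

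## A RELATED LITERATURE

**Online and sublinear linear programming.** The closest works are Anonymous (2027) and Zong & Jiang (2026), whose algorithms motivate Definition 2. The reduction to online learning follows Agrawal & Devanur (2015) and Gupta & Molinaro (2016). The function $\chi$ comes from Catoni (2012). Grigoriadis & Khachiyan (1995) and Clarkson et al. (2012) solve offline problems from sampled entries. Their algorithms can revisit a column, which ours cannot.

**Limited feedback.** The rate $\sqrt{mT/q}$ appears in prediction with limited advice (Seldin et al., 2014). The benefit of a second query is familiar from bandit convex optimization (Agarwal et al., 2010). In our problem the measurements must also price the current request, which causes the gaps in Theorems 3 and 4.

**Randomized approximation.** The Gaussian sketch goes back to Mathé (1991), and Heinrich (1992) proves lower bounds for randomized approximation through Gaussian measures. The quadrature rate $q^{-1/2-\alpha/D}$ is due to Bakhvalov (1959). Our tree estimator is a multilevel Monte Carlo method (Heinrich, 2001).

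**Minimax estimation.** Lemma 2 uses the duality between moduli of continuity and linear estimators (Donoho, 1994). Juditsky & Nemirovski (2018) use Gaussian priors on intersections of ellipsoids, for a given observation matrix. Our treatment of adaptive measurements follows Arias-Castro et al. (2013). The kernel width resembles the approximate factorization norm that Edmonds et al. (2020) use for local privacy. It differs in requiring the approximation to be linear in the request.

## B OMITTED PROOFS

We write $\mathrm{ALG}=\sum_tr_tx_t$.

### B.1 Proof of Lemma 1

For (a), put $z=W/(T\underline d)$. The load at $s$ is at most $Td(s)+W\le Td(s)(1+z)$. Dividing by $1+z$ loses at most $Tz$ of reward.

For (b), the loads at $s$ and $s'$ differ by at most $\epsilon T$, and no load exceeds $T$. Both claims follow. ∎

### B.2 Proof of Lemma 2

Assume $\bar\kappa_n>0$, since otherwise $\mu=0$ works. Let $F=\{f\in\mathcal K:\max_sf(s)\ge\bar\kappa_n/2\}$.

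Suppose that the lemma fails. Then the compact convex hull of the vectors $(\|B_if\|_2^2)_{i\le N}$, $f\in F$, is disjoint from $(-\infty,1/n]^N$. Separation gives a probability vector $p$ with $\sum_ip_i\|B_if\|_2^2>1/n$ on $F$. If $F$ is empty, any $p$ has this property. By symmetry and compactness,
$$
\omega:=\max\Big\{\|f\|_\infty:\ f\in\mathcal K,\ \sum_ip_i\|B_if\|_2^2\le1/n\Big\}<\bar\kappa_n/2 .
$$
By homogeneity, all $f\in E$ and $s\in\mathcal S$ satisfy
$$
|f(s)|\le\omega\max\Big\{\max_i\|B_if\|_2,\ \Big(n\sum_i\|\sqrt{p_i}B_if\|_2^2\Big)^{1/2}\Big\}.
$$
The Hahn–Banach theorem gives vectors $\alpha_{s,i}$ and $z_{s,i}$ such that, on $E$,
$$
f(s)=\sum_i\langle\alpha_{s,i}+\sqrt{p_i}\,z_{s,i},B_if\rangle,\qquad\sum_i\|\alpha_{s,i}\|_2\le\omega,\qquad\sum_i\|z_{s,i}\|_2^2\le n\omega^2 .
$$
Take $b=\omega$, $\rho=\omega\sqrt n$, $\nu_i=\rho p_i$ and $\beta_{s,i}=\sqrt{p_i}z_{s,i}$. This is feasible for (2) with value $2\omega<\bar\kappa_n$, a contradiction. ∎

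### B.3 Proof of Lemma 3

Let $g_t=x_ta_t-d\in[-1,1]^{\mathcal S}$. Each probabilistic estimate below fails with probability at most $e^{-\Lambda}$. There are $mT+m+3\le5mT$ of them.

**Step 1: The dual bound.** Condition on the arrival order. For period $t$, also condition on earlier randomness and on $\hat p_t$. This fixes $y_t$, $x_t$ and $g_t$.

Since $\chi(z)\chi(-z)=1+z^4/4$, we have $1/\chi(z)\le\chi(-z)$. Independence of the pieces and $1+z\le e^z$ give
$$
\mathbb E\Big[\Big(\frac{w_{t+1}(s)}{w_t(s)}\Big)^{\pm1}\Big]\le\exp\big(\pm\eta g_t(s)+\eta b+\eta^2\sigma^2/2\big).
$$
View $y_t$ as a distribution with its missing mass on an extra index where $g_t=0$. Hoeffding's lemma and $\sigma\ge1$ then give
$$
\mathbb E[Z_{t+1}/Z_t]\le\exp\big(\eta\langle y_t,g_t\rangle+\eta b+\eta^2\sigma^2\big).
$$
Apply Markov's inequality to the corresponding nonnegative supermartingales. As $\log Z_1\le\Lambda$, we obtain
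$$
\log Z_{T+1}\le2\Lambda+\eta\sum_t\langle y_t,g_t\rangle+T(\eta b+\eta^2\sigma^2),
$$
$$
\log w_{T+1}(s)\ge-\Lambda+\eta\sum_tg_t(s)-T(\eta b+\eta^2\sigma^2/2)\qquad\text{for all }s.
$$
Since $Z_{T+1}\ge\max\{1,w_{T+1}(s)\}$, the choice of $\eta$ yields
$$
V(x)\le\sum_t\langle y_t,g_t\rangle+2bT+3\sqrt2\,\sigma\sqrt{\Lambda T}.\tag{4}
$$

**Step 2: The primal bound.** Fix an optimal solution for the list before it is permuted. Let $x_t^*$ be its value on the $t$-th arrival, and put $g_t^*=x_t^*a_t-d$. The threshold rule gives $(r_t-\lambda\hat p_t)(x_t-x_t^*)\ge0$. Hence
$$
\mathrm{OPT}-\mathrm{ALG}+\lambda\sum_t\langle y_t,g_t\rangle\le\lambda\sum_t\langle y_t,g_t^*\rangle+\lambda\sum_t|\hat p_t-\langle y_t,a_t\rangle|.\tag{5}
$$
By Lemma 4, the last sum is at most $\zeta T+\sqrt{\Lambda T/2}$.

The average of $g^*(s)$ over the whole list is nonpositive. Given the past, the mean of $g_t^*(s)$ is the average over the remaining requests, which form a uniformly random subset. By Lemma 4, this mean is at most $\sqrt{\Lambda/(2(T-t+1))}$ for all $s$ and $t$. These bounds sum to at most $\sqrt{2\Lambda T}$. Since $y_t$ is determined by the past, Lemma 4 also gives
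$$
\sum_t\langle y_t,g_t^*\rangle\le\sqrt{2\Lambda T}+\sqrt{\Lambda T/2}.
$$

**Step 3: Feasibility.** Combining these estimates with (4) and (5) gives
$$
\mathrm{OPT}-\mathrm{ALG}+\lambda V(x)\le\Delta .
$$
Lemma 1(a) gives $\mathrm{OPT}-\mathrm{ALG}\ge-V(x)/\underline d$. Therefore $V(x)\le\underline d\Delta$ and $\mathrm{ALG}\ge\mathrm{OPT}-\Delta$. Apply Lemma 1(a) with $W=\underline d\Delta$. ∎

### B.4 Proof of Theorem 1

Take $\hat p=\min\{1,\langle\phi_1,a\rangle\}$, so that $\zeta=1/T$. With $f=a-\frac12$, the measurements determine
$$
\langle\gamma_i,Rf\rangle=\frac{\langle\phi_i,a\rangle-\langle\phi_1,a\rangle}\theta-\tfrac12\langle R^\top\gamma_i,\mathbf 1\rangle .
$$
Use the single piece $\hat g=x\hat a-d$, where
$$
\hat a(s)=\frac12+\frac1{q-1}\sum_{i=2}^q\langle\gamma_i,Rf\rangle\langle\gamma_i,\psi(s)\rangle .
$$
Its bias is at most $b$. For a standard Gaussian $\gamma$, the variance of $\langle\gamma,u\rangle\langle\gamma,v\rangle$ is $\|u\|^2\|v\|^2+\langle u,v\rangle^2$. Thus $\operatorname{Var}\hat a(s)\le2\rho^2/(q-1)\le4\rho^2/q$.

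The price does not depend on the $\gamma_i$. We therefore have a probe with $\sigma=1+b+2\rho/\sqrt q$, and Lemma 3 applies. ∎

### B.5 Proof of Proposition 1

Choose the sign so that $\max_sf(s)=\|f\|_\infty$. Let $r_t=1$ and $d\equiv\frac12$. The constant inputs $a_t=\frac12$ and $a_t=\frac12+f$ give the same observations, so $Y=\sum_t(1-x_t)$ has the same law under both. The regret on the first is $\mathbb EY$. The expected violation on the second is at least $T\|f\|_\infty-\mathbb EY$. ∎

### B.6 Proof of Theorem 2

This proof and the next two use Gaussian requests. A request outside $[0,1]\times\mathcal A$ is replaced by $(0,\frac12)$. We extend the policy arbitrarily to all real observations and analyze its run without replacement. The two runs agree unless a replacement occurs.

**Step 1: The instances.** Let $n=qT$ and take $\mu$ from Lemma 2. Put
$$
\Sigma=n\,\mathbb E\mu\mu^\top,\qquad\tau=2\sqrt{\log(30NT^2)},\qquad\epsilon=\frac{\bar\kappa_n}{32\tau}.
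$$
By Lemma 6, it suffices to prove $\mathrm{Loss}_T\ge c\epsilon T$ when $\epsilon T\ge\sqrt T/4$.

Let $\xi_t\sim\mathcal N(0,\Sigma)$ be independent. Then $\xi_t\in E$ and $\mathbb E\|B_i\xi_t\|_2^2\le1$. In particular, $\Sigma_{ss}\le\frac14$. Set $r_t=1$ and $d\equiv\frac12+\epsilon$. Consider a null law, and one alternative for each value of $\mu$:
$$
P_0:\ a_t=\frac12+\frac{\xi_t}{2\tau},\qquad\qquad P_\mu:\ a_t=\frac12+\frac{\xi_t+\mu/2}{2\tau}.
$$
Let $\mathcal E$ be the event that $\|B_i\xi_t\|_2\le\tau$ for all $i,t$, and $|\sum_t\xi_t(s)|/(2\tau)\le\sqrt T/4$ for all $s$. By Lemma 5 and the Gaussian tail bound,
$$
\mathbb P(\mathcal E^c)\le\sqrt2NTe^{-\tau^2/4}+2me^{-\tau^2/2}\le\frac1{10T}.
$$
On $\mathcal E$, no request is replaced under either law.

**Step 2: The information bound.** Condition on the random seed of the policy. Under $P_\mu$, measuring $a_t$ is equivalent to measuring $\xi_t+\mu/2$. Orthogonalize each functional against the earlier ones of the same period, using the form $\phi^\top\Sigma\phi'$. This does not change the information received.

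If the resulting $\phi$ has $\phi^\top\Sigma\phi=0$, it vanishes on $\xi_t$ and on every value of $\mu$. Otherwise, normalize it so that $\phi^\top\Sigma\phi=1$. Given all earlier answers, the new answer is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\langle\phi,\mu\rangle/2,1)$ under $P_\mu$. The conditional KL divergence is $\langle\phi,\mu\rangle^2/8$, whose average over $\mu$ is $1/(8n)$.

In the chain rule for $\mathrm{KL}(P_0\|P_\mu)$, the functionals are averaged under $P_0$, which does not depend on $\mu$. There are at most $n$ of them. Hence some $\mu$ gives transcripts with divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Fix this $\mu$.

**Step 3: The loss.** Let $Y=\sum_t(1-x_t)$. Under $P_0$ and on $\mathcal E$, accepting everything is feasible, so the regret equals $Y$. If $P_0(Y>\epsilon T)\ge\frac12$, the expected regret is at least $0.4\,\epsilon T-0.1$.

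Otherwise, $P_\mu(Y\le\epsilon T)\ge\frac14$. At a peak $s$ of $\mu$, we have $\mu(s)/(4\tau)\ge4\epsilon$. Under $P_\mu$ and on $\mathcal E$,
$$
\sum_ta_t(s)x_t-Td(s)\ \ge\ \sum_ta_t(s)-Y-Td(s)\ \ge\ 2\epsilon T-Y .
$$
The expected violation is then at least $0.15\,\epsilon T$. This proves the lower bound.

The remaining claims follow from $\kappa_n\le\bar\kappa_n$, $m\le N$, and Theorem 1 with $\delta=1/T$. ∎

### B.7 Proof of Theorem 3

Let $X_t,Y_t$ be independent standard Gaussians and put $\beta=h/(10\sqrt{\log T})$. The null instance is
$$
r_t=\tfrac12,\qquad a_t=\big(\tfrac12+\beta(X_t+Y_t),\ \tfrac12+\beta(X_t-Y_t)\big),\qquad d\equiv\tfrac14-\beta/\sqrt{2\pi}.
$$
The alternative shifts the mean of $Y_t$ to some $z\in(0,1]$. In both cases, a replacement occurs with probability at most $1/T$. All sums below have $L^2$ norm $O(T)$. By Cauchy–Schwarz, ignoring replacements changes their expectations by $O(\sqrt T)$.

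**Step 1: A good policy mostly measures $X_t$.** Under the null, $x_t^*=\mathbf 1\{X_t<0\}$ has mean consumption $d$. Lemma 1(a) gives $\mathbb E\,\mathrm{OPT}\ge T/4-C\sqrt T$. So $L=\mathrm{Loss}_T+C\sqrt T$ bounds both $T/4-\mathbb E\,\mathrm{ALG}$ and $\mathbb EV(x)$.

We may assume that the measurement in period $t$ is $O_t=X_t\cos\theta_t+Y_t\sin\theta_t$, with $\theta_t$ determined by the past. The conditional mean of $X_t$ is $O_t\cos\theta_t$. Hence $\mathbb E[X_tx_t\mid\text{past}]\ge-|\cos\theta_t|/\sqrt{2\pi}$.

Let $G_s=\sum_ta_t(s)x_t-Td(s)$ and $\Theta=\sum_t\sin^2\theta_t$. We have
$$
\frac{G_1+G_2}2=\mathrm{ALG}-\frac T4+\beta\sum_t\Big(X_tx_t+\frac1{\sqrt{2\pi}}\Big).
$$
Since $1-|\cos\theta|\ge\frac12\sin^2\theta$, it follows that
$$
L\ \ge\ \mathbb E\,\frac{G_1+G_2}2\ \ge\ -L+\frac{\beta\,\mathbb E\Theta}{2\sqrt{2\pi}} .
$$
Thus $\mathbb E\Theta\le11L/\beta$. Also $\mathbb EG_1\ge-3L$, so $\mathbb E(-G_1)^+\le4L$. By Markov's inequality, with probability at least $3/4$,
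$$
G_1\ge-32L\qquad\text{and}\qquad\Theta\le88L/\beta .\tag{6}
$$
We may assume $L\le c_0\beta T$ for a small constant $c_0$, since otherwise $L\ge c_0\beta T^{2/3}$ already. If (6) holds and no replacement occurs, then $\Theta\le T/60$ and $\sum_tx_t\ge T/8-32L\ge T/10$.

**Step 2: The shift goes unnoticed.** Let $W_t$ be the centered component of $(X_t,Y_t)$ along $(-\sin\theta_t,\cos\theta_t)$. Under both laws, the $W_t$ are standard Gaussians independent of the transcript. Append them to it. The divergence from the null to the alternative is $z^2\mathbb E\Theta/2$, which is at most $1/8$ for $z^2=\beta/(44L)$. The total variation distance is then at most $1/4$.

For the same extended transcript, $a_t(1)$ under the alternative exceeds its null value by
$$
\beta z\cos\theta_t(\cos\theta_t-\sin\theta_t)\ \ge\ \beta z\big(\tfrac12-\tfrac32\sin^2\theta_t\big).
$$
So, with probability at least $\frac12-\frac2T\ge\frac13$, the alternative has violation at least $\beta zT/40-32L$. This gives $35L\ge\beta zT/40$, and hence $L\ge c\beta T^{2/3}$. Finally, $L\le C\,\mathrm{Loss}_T$ by Lemma 6. ∎

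### B.8 Proof of Theorem 4

**Upper bound.** Write $f=a-\frac12$. Apply a near-optimal quadrature to $y/\|y\|_1$, rescale, add $\|y\|_1/2$, and clip to $[0,1]$. This gives a price with $\zeta\le\iota_q+1/T$ from $q$ evaluations.

Solve (2) with $n=qT$. Draw $q$ independent indices $i_1,\dots,i_q$ with probabilities $\nu_i/\rho$, and put
$$
\hat a(s)=\frac12+\frac1q\sum_{k=1}^q\frac{\rho}{\nu_{i_k}}\langle\beta_{s,i_k},B_{i_k}f\rangle .
$$
If $\rho=0$, put $\hat a=\frac12$. This uses at most $\ell q$ evaluations. The bias is at most $b$, and the variance is at most $(\rho/q)\sum_i\|\beta_{s,i}\|_2^2/\nu_i\le\rho^2/q$. Apply Lemma 3 with $\hat g=x\hat a-d$ and $\sigma=1+b+\rho/\sqrt q$.

**Lower bound.** By Theorem 2, only the term $\iota_q>0$ remains. Choose $u$ whose quadrature error $\iota$ is at least $\iota_q/2$. Taking $v=0$ shows that $\iota\le\frac12$.

The set $\operatorname{conv}\{ff^\top:f\in\mathcal K\}$ is compact and convex. By the minimax theorem, it contains $\Sigma$ such that
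$$
(u-v)^\top\Sigma(u-v)\ge\iota^2\quad\text{for every $v$ with at most $q$ nonzero entries.}\tag{7}
$$
Take independent $\xi_t\sim\mathcal N(0,\Sigma)$ and $X_t\sim\mathcal N(0,1)$, with $\tau$ as in B.6. Let
$$
a_t=\frac12+\frac{\xi_t}{2\tau},\qquad r_t=\langle u,a_t\rangle+\frac{\iota X_t}{2\tau},\qquad d\equiv\frac14 .
$$
A request is admissible if $|X_t|\le\tau$ and all $\|B_i\xi_t\|_2\le\tau$. By Lemma 5, a replacement occurs with probability at most $1/T$. As in B.7, this changes expectations by $O(\sqrt T)$.

Let $x_t^*=\mathbf 1\{X_t>0\}$. Its excess load at $s$ is $\sum_t(x_t^*/2-1/4)+\sum_tx_t^*\xi_t(s)/(2\tau)$. Since $\tau\ge\sqrt{\log m}$, the Gaussian maximal inequality gives $\mathbb EV(x^*)=O(\sqrt T)$. By Lemma 1(a),
$$
\mathbb E\,\mathrm{OPT}\ge\frac T4+\frac{\iota T}{2\tau}\cdot\frac1{\sqrt{2\pi}}-C\sqrt T .
$$

Let $Q$ be the set queried in period $t$. Given the observations, the posterior is the same as if $Q$ had been fixed in advance. By (7), the conditional variance $\varsigma^2$ of $\langle u,\xi_t\rangle$ given the entries in $Q$ is at least $\iota^2$. After also observing $r_t$, the posterior variance of $X_t$ is $\varsigma^2/(\varsigma^2+\iota^2)\ge\frac12$.

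The posterior mean $M_t$ therefore has $\mathbb EM_t=0$ and $\mathbb EM_t^2\le\frac12$. So $\mathbb E[X_tx_t]\le\mathbb EM_t^+\le1/\sqrt8$, and
$$
\mathbb E\,\mathrm{ALG}\le\frac T4+\mathbb EV(x)+\frac{\iota T}{2\tau}\cdot\frac1{\sqrt8}+C\sqrt T .
$$
Since $2\pi<8$, we get $\mathrm{Loss}_T\ge c\,\iota T/\tau-C\sqrt T$. Lemma 6 absorbs the last term. ∎

### B.9 Proof of Theorem 5

**Step 1: Embedded cubes.** If $e_k>0$, a greedy choice gives $k+1$ points $s_i$ at mutual distances at least $e_k$. Put $h=e_k/2$. For $z_i\in[-1,1]$, consider
$$
a(s)=\tfrac12+\sum_iz_i\,\big(h-\operatorname{dist}(s,s_i)\big)^+ .
$$
The summands have disjoint supports, and the triangle inequality shows that $a\in\mathcal A$. Set $d=1$ away from the $s_i$, which makes all other constraints void.

A linear measurement of $a$ is affine in $z$, and a point value reveals at most one $z_i$. Hence lower bounds for $\mathcal K=[-h,h]^{k'}$, with $k'\le k+1$, apply to $\mathcal A$ in each access model.

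**Step 2: Lower bounds.** Lemma 6 supplies each term $\sqrt T$.

For (a), take $k=q$ and $k'=q+1$. The $q$ functionals vanish on some $f$ with $\|f\|_\infty=h$. Proposition 1 gives loss at least $Te_q/4$.

For (b), take any design for $[-h,h]^k$ with $k\le qT$. Averaging over random signs gives signs $z_s$ with $\|\sum_sz_s\psi(s)\|_2\le\sqrt k$. For $f=hz$,
$$
k(h-b)\le\Big\langle\sum_sz_s\psi(s),Rf\Big\rangle\le\rho\sqrt k .
$$
Thus $\kappa_{qT}\ge h\sqrt{k/(qT)}$. Apply Theorem 2 with $N=k$ and maximize over $k$.

For (c), also take $k=k'=2q$, let $u$ be uniform, and average over $f\in\{\pm h\}^{2q}$. This gives $\iota_q^2\ge h^2\min_v\|u-v\|_2^2=h^2/(4q)$. Apply Theorem 4(b).

**Step 3: Upper bounds in (a) and (b).** Take $\delta=1/T$ throughout.

For (a), measure $a_t$ on an $e_q$-net of at most $q$ points. On the net this is a $(0,1,0)$-probe, so Lemmas 1 and 3 apply.

For (b), let $J=\lceil\log_2(qT)\rceil$. For $0\le j\le J$, let $\mathcal S_j$ be a net of radius $e_{2^j}$ with at most $2^j$ points. Link each point of $\mathcal S_j$, $j\ge1$, to a nearest point of $\mathcal S_{j-1}$, called its parent. We run the algorithm on $\mathcal S_J$. By Lemma 1, this costs at most $2Te_{qT}/\underline d\le2\Gamma\sqrt{T/q}/\underline d$.

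For a node $v$, let $\partial f(v)=f(v)-f(\operatorname{parent}v)$, and let $\partial f=f$ at the root. For $s\in\mathcal S_J$, the value $f(s)$ is the sum of $\partial f$ over the $J+1$ nodes on its path to the root. Let $\psi(s)$ be the indicator of this path divided by $\sqrt{J+1}$, and let $Rf=\sqrt{J+1}\,\partial f$.

The map $R$ reads $f$ at all the nodes, so we extend $\phi_1$ in (3) by the value $1/(mT)$ at nodes outside $\mathcal S_J$, where $m$ now counts all nodes. The price error remains at most $1/T$. The design has zero bias, and
$$
\|Rf\|_2^2\le(J+1)\Big(\tfrac14+\sum_{j=1}^J2^je_{2^{j-1}}^2\Big)\le(J+1)\big(\tfrac14+2J\Gamma^2\big).
$$
The probe of B.4 and Lemma 3 give (b).

**Step 4: The upper bound in (c).** Replace $d$ by $\inf_{s'}\{d(s')+\operatorname{dist}(\cdot,s')\}$, its largest 1-Lipschitz minorant. Every load divided by $T$ is 1-Lipschitz, so the feasible set is unchanged. Feasibility on $\mathcal S_J$ again implies $V\le2Te_{qT}$.

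The function $g=xa-d$ is 2-Lipschitz. Independently for each $j$, choose a uniform subset $Q_j\subseteq\mathcal S_j$ of size $\min\{q,|\mathcal S_j|\}$. If $s_j$ is the level-$j$ ancestor of $s$, set
$$
\hat g_j(s)=\frac{|\mathcal S_j|}{|Q_j|}\,\mathbf 1\{s_j\in Q_j\}\,\partial g(s_j).
$$
The sum of these pieces is unbiased, and
$$
\sum_j\mathbb E\hat g_j(s)^2\le1+\sum_{j=1}^J4\Big(1+\frac{2^j}q\Big)e_{2^{j-1}}^2\le1+4J+\frac{8J\Gamma^2}q .
$$

For the price, let $j_0=\lceil\log_2q\rceil$. Compute $\sum_sy(s)a(s_{j_0})$ exactly from at most $2q$ evaluations. The remainder $a(s)-a(s_{j_0})$ is at most $Je_q$ in absolute value. Estimate its integral from $q$ independent samples from $y/\|y\|_1$, and clip the resulting price to $[0,1]$. This gives $\zeta\le Je_q/\sqrt q$. Lemma 3 now gives the stated loss with $O(qJ)$ evaluations.

Finally, order $\mathcal S_J$ so that the descendants of each node form an interval. A segment tree of size $O(qT)$ supports interval multiplication, interval sums and weighted sampling in $O(J)$ operations each. Each piece $\hat g_j$ is constant on at most $q$ intervals and zero elsewhere, and $\chi(0)=1$. A period therefore needs $O(qJ)$ tree operations, or $O(qJ^2)$ arithmetic operations. ∎

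## C AUXILIARY LEMMAS

**Lemma 4 (Hoeffding, 1963).** *Let $X_1,\dots,X_n$ be martingale differences, each lying in a predictable interval of length one. Then $\mathbb P(\sum_iX_i>\sqrt{n\Lambda/2})\le e^{-\Lambda}$. The same bound holds for the centered sum of a uniform sample of size $n$, drawn without replacement from numbers in an interval of length one.*

**Lemma 5.** *If $X$ is a centered Gaussian vector with $\mathbb E\|X\|_2^2\le1$, then $\mathbb P(\|X\|_2>\tau)\le\sqrt2\,e^{-\tau^2/4}$.*

*Proof.* Write $\|X\|_2^2=\sum_jc_j\gamma_j^2$, with standard Gaussians $\gamma_j$, $c_j\ge0$ and $\sum_jc_j\le1$. Jensen's inequality gives $\mathbb Ee^{\|X\|_2^2/4}\le\mathbb Ee^{\gamma_1^2/4}=\sqrt2$. Apply Markov's inequality. ∎

The last lemma is the usual multisecretary lower bound (see Arlotto & Gurvich, 2019). We include a proof because our policies may violate the budget.

**Lemma 6.** *If $\mathcal A$ contains the constant $\frac12$, then every policy has $\mathrm{Loss}_T\ge c\sqrt T$, even with full information.*

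*Proof.* Let $a_t\equiv\frac12$ and $d\equiv\frac14$. Let the reward be $1$ with probability $\frac12$, $\frac12$ with probability $T^{-1/2}$, and $0$ otherwise. Let $H$ and $M$ count the rewards $1$ and $\frac12$. Let $H_1$ and $M_1$ be these counts in the first half of the horizon, and let $X$ be the amount accepted of those $M_1$ requests.

Put $U=\mathrm{OPT}-\mathrm{ALG}+4V(x)$. Lemma 1(a), with $\frac14$ in place of $\underline d$, shows that $U\ge0$. There are two useful cases.

- If $H\ge T/2$, then $\mathrm{OPT}=T/2$ and $\mathrm{ALG}\le T/2+2V(x)-X/2$. Hence $U\ge X/2$.
- If $H+M\le T/2$, the optimum collects every reward. Hence $U\ge(M_1-X)/2$.

For large $T$, with probability at least $\frac12$ we have $\sqrt T/4\le M_1\le\sqrt T$ and $|H_1-T/4|\le\sqrt T$. Given such a first half, the two cases are disjoint. By the central limit theorem, each has conditional probability bounded below by an absolute constant. Therefore $5\,\mathrm{Loss}_T\ge\mathbb EU\ge c\sqrt T$. ∎
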